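# Early Stopping Cannot Replace Weight Decay in Nonconvex Sign-Based and Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is a default ingredient of AdamW, Lion and related optimizers, and it is believed to improve their generalization. Existing general analyses support this belief by comparing upper bounds, which leaves open that a well-tuned run without decay does equally well. We prove that it does not.

For smooth quasar-convex risks in dimension $d$, SignSGD, Lion and Adam with weight decay attain the minimax excess risk $\sqrt{d/n}$ from $n$ samples. Without decay, their best worst-case excess risk is $(d/n)^{\zeta/(2+2\zeta)}$, where $\zeta\in(0,1]$ is the quasar-convexity parameter. Both rates are tight up to logarithms. The lower bound holds in polylogarithmic dimension and allows any batch size, momentum, learning rate schedule, number of passes and stopping time. The gap in sample complexity is polynomial for convex losses and grows exponentially in $1/\zeta$. For risks that flatten far from the optimum, it is exponential in the dimension. We also determine how the optimal risk of sign-based methods depends on the amount of decay.

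## 1. Introduction

Given independent examples $S=\{\xi_1,\dots,\xi_n\}$ from a distribution $\mathcal D$, a model is trained on the empirical risk

$$f_S(\boldsymbol w):=\frac1n\sum_{i=1}^n f(\boldsymbol w;\xi_i),\qquad \boldsymbol w\in\mathbb R^d. \tag{1}$$

It is judged by the population risk $f(\boldsymbol w):=\mathbb E_{\xi\sim\mathcal D}f(\boldsymbol w;\xi)$, or equivalently by the excess risk $\Delta(\boldsymbol w):=f(\boldsymbol w)-\min f$.

### 1.1. Normalized Methods with Weight Decay

SignSGD with momentum [2], Lion [3] and Adam [4] normalize each coordinate of their update. With decoupled weight decay [5], they all take the following form.

> **Algorithm 1** Normalized method with weight decay
>
> **Require:** learning rates $\gamma_t\ge0$ and decays $\lambda_t\ge 0$ with $\lambda_t\gamma_t\le1$
>
> **Initialization:** $\boldsymbol w^1=\boldsymbol 0$
>
> **for** $t=1,2,\dots$
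> - **step 1:** let $\boldsymbol g^t$ be the average of $\nabla f(\boldsymbol w^t;\xi)$ over a batch from $S$
> - **step 2:** compute a direction $\boldsymbol u^t$ from $\boldsymbol g^1,\dots,\boldsymbol g^t$
> - **step 3:** set $\boldsymbol w^{t+1}=(1-\lambda_t\gamma_t)\boldsymbol w^t-\gamma_t\boldsymbol u^t$
>
> **end for**

For SignSGD, $\boldsymbol u^t=\mathrm{Sign}(\boldsymbol m^t)$, where $\boldsymbol m^t=\theta\boldsymbol m^{t-1}+(1-\theta)\boldsymbol g^t$ and $\boldsymbol m^0=\boldsymbol 0$.

Sun et al. [1] asked how weight decay improves generalization in nonconvex training. Building on [6], and assuming that gradients and weights are not aligned, they improved bounds on the population gradient norm from $n^{-1/6}$ to $n^{-1/4}$ for SGD and from $n^{-1/8}$ to $n^{-1/6}$ for SignSGD. All four are upper bounds.

To establish that decay is needed, one must prove a lower bound against every way of running the method without it. The main competitor is early stopping, which matches ridge regularization for gradient flow on least squares [12].

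### 1.2. Our Contributions

We describe the landscape by a function $\zeta(r)$, its quasar-convexity constant at distance $r$ from the optimum.

- With weight decay, Algorithm 1 attains the minimax dependence on $d/n$ for every such function (Theorem 1).
- Without it, we determine the optimal worst-case risk for every such function (Theorems 2 and 3). This risk vanishes with $d/n$ if and only if $\int_1^\infty\zeta(r)\,dr/r=\infty$. Otherwise, exponentially many samples in $d$ are needed to reach a fixed accuracy (Theorem 4).
- For constant $\zeta$, the optimal risk is inversely proportional to the decay until it reaches the level of no decay (Corollary 1).
- The same lower bound holds for Adam with every pair $(\beta_1,\beta_2)$ (Theorem 5).

| Landscape | Without decay, best tuning | With decay |
|---|---|---|
| convex, or $\zeta\equiv1$ | $(d/n)^{1/4}$ | $(d/n)^{1/2}$ |
| constant $\zeta$ | $(d/n)^{\zeta/(2+2\zeta)}$ | $\zeta^{-1}(d/n)^{1/2}$ |
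| $\zeta(r)=1/(1+\log r)$ for $r\ge1$ | $1/\log(3n/d)$ | $(d/n)^{1/2}$ |
| $\zeta(r)=e^{-r}$ | constant | $(d/n)^{1/2}$ |

*Table 1. Worst-case excess risk, for $C\log^3(3n/d)\le d\le n$. The middle column is a lower bound up to constants. Both columns are upper bounds up to a factor $\mathcal O(\log n)$.*

**Notations.** Throughout, $d\le n$ and $\varepsilon:=\sqrt{d/n}$. Positive constants $c,C$ may change from line to line. They depend only on the parameters in Assumption 4, and in lower bounds only on $\kappa$. The symbol $\tilde\Theta$ hides constants and a factor $\log(3n)$. Inequalities between vectors and the maximum $\vee$ are coordinatewise.

## 2. Additional Related Works

**Weight Decay.** Normalized steepest descent with decay is a Frank–Wolfe method on a norm ball [7, 8]. This gives convergence rates for convex [8] and star-convex [9] objectives, and Frank–Wolfe has also been analyzed under quasar-convexity [10]. Theorem 1 combines this known argument with uniform convergence of gradients in the style of [23, 24]. Kovalev [9] attributes the usefulness of decay to bounded iterates, on the basis of upper bounds. Wei et al. [11] separate regularized networks from their tangent kernels, which is a comparison of two estimators.

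**Early Stopping.** Path-length arguments give upper bounds for boosting [13] and greedy expansions [14], and Theorem 3 adapts them. A non-Euclidean descent step can increase the distance to the solution set [15]. We show that this effect can accumulate enough to change the statistical rate.

**Lower Bounds on Generalization.** Wilson et al. [16] showed that adaptive methods can overfit by giving uninformative features full-size updates. Our construction also uses this idea. Papers [17, 18] study Adam on specific convolutional models, and [19, 20] prove overfitting of Euclidean methods on nonsmooth convex losses. We know of no earlier sample complexity separation between a sign-based or adaptive optimizer with weight decay and all tunings of the same optimizer without it.

## 3. Weight Decay Attains the Minimax Rate

### 3.1. Assumptions

We use the $\ell_\infty$ geometry natural to sign-based methods and set all scale parameters to one. The first two assumptions imply their Euclidean counterparts in [1].

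**Assumption 1** *Each loss is 1-smooth: $\|\nabla f(\boldsymbol w;\xi)-\nabla f(\boldsymbol w';\xi)\|_1\le\|\boldsymbol w-\boldsymbol w'\|_\infty$.*

**Assumption 2** *For all $\boldsymbol w$, $\mathbb E_\xi\|\nabla f(\boldsymbol w;\xi)-\nabla f(\boldsymbol w)\|_1^2\le1$.*

**Assumption 3** *For a nonincreasing $\zeta:[0,\infty)\to(0,1]$, the risk $f$ has a minimizer $\boldsymbol w^*$ with $\|\boldsymbol w^*\|_\infty\le1$ and*

$$\langle\nabla f(\boldsymbol w),\boldsymbol w-\boldsymbol w^*\rangle\ge\zeta(\|\boldsymbol w-\boldsymbol w^*\|_\infty)\,\Delta(\boldsymbol w)\quad\text{for all }\boldsymbol w.$$

Let $\mathcal P_\zeta$ be the class of problems satisfying Assumptions 1–3. Constant $\zeta$ is quasar-convexity [21, 22], and convex risks have $\zeta\equiv1$.

A decreasing $\zeta$ accommodates saturating models. Consider a logistic neuron $\sigma$ under squared loss, with features $\|\boldsymbol a\|_1\le1$ and labels of conditional mean $\sigma(\langle\boldsymbol w^*,\boldsymbol a\rangle)$. Since $|(\log\sigma')'|\le1$, the mean value theorem gives Assumption 3 with $\zeta(r)=e^{-r}$.

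**Assumption 4** *There are $\kappa\ge1$, $A>0$ and $\beta\in(0,1)$ such that step 2 satisfies:*

- *(R1) $\|\boldsymbol u^t\|_\infty\le\kappa$.*
- *(R2) If $g^1_i=\dots=g^t_i<0$, then $u^t_i=-1$.*
- *(R3) $\|\boldsymbol v\|_1-\langle\boldsymbol v,\boldsymbol u^t\rangle\le A\sum_{k\le t}\beta^{t-k}\|\boldsymbol g^k-\boldsymbol v\|_1$ for every $\boldsymbol v\in\mathbb R^d$.*

**Lemma 1** *SignSGD and Lion, with momentum parameters in $[0,1)$, satisfy Assumption 4 with $\kappa=1$. Bias-corrected Adam with zero stabilizer and $\beta_1^2<\beta_2<1$ satisfies it with*

$$\kappa=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.$$

For Adam, $\kappa=1$ when $\beta_1=\beta_2$, as also noted in [8]. For $(\beta_1,\beta_2)=(0.9,0.95)$, $\kappa\approx1.17$. All proofs are in the appendices.

### 3.2. Main Upper Bound

**Theorem 1** *Let Assumptions 1–4 hold and let $\lambda\in[\varepsilon,1]$. Put $\zeta_\lambda:=\zeta(1+\kappa/\lambda)$, $\lambda_t=\lambda$ and $\gamma_t=\frac{2}{\lambda(\zeta_\lambda t+2)}$.*

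*(a) With full batches,*

$$\mathbb E\Delta(\boldsymbol w^{T+1})\le C\Big(\frac{\varepsilon\log(3n)}{\lambda\zeta_\lambda}+\frac1{\lambda^2\zeta_\lambda^2T}\Big).$$

*(b) For SignSGD with one uniformly drawn example per step, $\theta=1-1/n$ and $\lambda=1$,*

$$\limsup_{T\to\infty}\mathbb E\Delta(\boldsymbol w^T)\le C\varepsilon\log(3n)/\zeta(2),$$

*with an absolute constant $C$.*

Neither part requires early stopping. Two standard facts put these bounds in context.

**Proposition 1** *(a) For every estimator $\hat{\boldsymbol w}$, the suprema of $\mathbb E\Delta(\hat{\boldsymbol w})$ and of $\mathbb E\|\nabla f(\hat{\boldsymbol w})\|_1$ over the convex problems in $\mathcal P_\zeta$ are at least $c\varepsilon$.*

*(b) If $\zeta$ is constant and $\varepsilon\le\zeta/2$, one pass of plain SGD with learning rate $\varepsilon$ and no decay gives $\frac1n\sum_{t\le n}\mathbb E\Delta(\boldsymbol w^t)\le2\varepsilon/\zeta$.*

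Thus Theorem 1 with $\lambda=1$ is minimax optimal in $d/n$, up to the logarithm. On quasar-convex risks, plain SGD reaches this rate without decay. We now show that normalized methods cannot.

## 4. Early Stopping Cannot Replace Weight Decay

### 4.1. Setup for the Lower Bounds

Assumption 3 forces the excess risk to grow along rays from $\boldsymbol w^*$ at least in proportion to

$$\Lambda(r):=\exp\int_1^r\frac{\zeta(s)}{s}\,ds,\qquad r\ge1.$$

For $a\in(0,1]$, define the *critical radius* $r_\kappa(a)\in[1,1/a]$ as the solution of

$$r\,\Lambda(r)^\kappa=1/a. \tag{2}$$

For constant $\zeta$, we have $\Lambda(r)=r^\zeta$ and $r_\kappa(a)=a^{-1/(1+\kappa\zeta)}$.

A *$\lambda$-run* is any execution of Algorithm 1 that obeys (R1), (R2) and $\lambda_t\le\lambda$ for all $t$. Its batches, learning rates, decays and momentum parameters may vary with time. They may even be chosen with knowledge of $\mathcal D$. We say a problem has *bounded gradients* if $\|\nabla f(\boldsymbol w;\xi)\|_1\le1$ for all $\boldsymbol w$ and $\xi$.

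### 4.2. Main Results

**Theorem 2** *Fix $\zeta$, $\kappa\ge1$ and $\lambda\in[0,1/8]$, and let $C\log^3(3n/d)\le d\le n$. In each case below, there is a problem in $\mathcal P_\zeta$ on which, with probability at least $1/5$ over $S$, all the indicated runs satisfy*

$$\inf_{t\ge1}\Delta(\boldsymbol w^t)\ge c\,a\,\min\Big\{\frac1\lambda,\ r_\kappa(a)\Big\}. \tag{3}$$

- *(a) $a=\varepsilon$, for all $\lambda$-runs.*
- *(b) $a=\varepsilon$, for all full-batch $\lambda$-runs, and the problem has bounded gradients.*
- *(c) $a=\varepsilon^2$, for all $\lambda$-runs, and the problem has bounded gradients.*

*Here $1/0=\infty$. In (a) and (c) the probability is at least $0.9$. If $\zeta\equiv1$, every loss is convex.*

The infimum over $t$ covers an oracle that stops at the best test loss. Part (c) shows that, for $\kappa=1$ and every constant $\zeta<1$, a polynomial gap persists with bounded gradients and arbitrary batches.

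The hard problem has two blocks of coordinates. The first is a *ladder*, a smoothed maximum of increasing functions of single coordinates. It is built like the classical hard functions of [25] and smoothed as in [26]. While the method corrects one rung, a tiny gradient pushes all later rungs the wrong way, and normalization turns this push into full speed. The risk therefore stays above $c\Lambda(R)^{-\kappa}$ until the method has travelled a distance $R$.

The second block contains features whose effect the sample fails to reveal. They drift at the same speed, and at distance $R$ they cost about $\varepsilon R$. The two costs balance at the critical radius. Decay of size $\lambda$ helps because it stops the drift at distance $1/\lambda$.

The lower bound is tight.

**Theorem 3** *Let Assumptions 1–4 hold with $\kappa=1$. Use full batches, no decay, and a constant learning rate $\gamma$ for $T\ge n$ steps. If $\gamma=r_1(\varepsilon)/T$, then*

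$$\mathbb E\Delta(\boldsymbol w^{T+1})\le C\varepsilon\, r_1(\varepsilon)\log(3n).$$

*If instead $\gamma=1/(\varepsilon T)$, then $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(\boldsymbol w^t)\|_1\le C\varepsilon\log(3n)$.*

The second statement explains our choice of metric. By Proposition 1(a), the population gradient norm is already nearly optimal without decay. On these classes it cannot detect a polynomial benefit.

**Corollary 1** *Fix a rule satisfying Assumption 4 with $\kappa=1$, and let $d,n$ be as in Theorem 2. Let $\mathcal E(\lambda)$ be the infimum of the worst-case expected excess risk on $\mathcal P_\zeta$ over all data-driven choices of batches, learning rates, stopping time and decays at most $\lambda$. Then*

$$\mathcal E(0)=\tilde\Theta\big(\varepsilon\, r_1(\varepsilon)\big).$$

*For constant $\zeta$ and all $\lambda\in[0,1]$, with constants that may also depend on $\zeta$,*

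$$\mathcal E(\lambda)=\tilde\Theta\Big(\min\Big\{\frac1\lambda\sqrt{\frac dn},\ \Big(\frac dn\Big)^{\frac{\zeta}{2+2\zeta}}\Big\}\Big).$$

For constant $\zeta$, accuracy $\alpha$ therefore costs about $d/(\zeta\alpha)^2$ samples with decay. Without decay, in the dimensions covered by Theorem 2, it costs at least $d(c/\alpha)^{2+2/\zeta}$. Since $c$ does not depend on $\zeta$, the gap is exponential in $1/\zeta$ even at a fixed accuracy.

By (2), $\varepsilon r_1(\varepsilon)=1/\Lambda(r_1(\varepsilon))$. This tends to zero with $\varepsilon$ exactly when $\Lambda$ is unbounded. In the remaining case, logarithmic dimension is enough for failure.

**Theorem 4** *Suppose $\Lambda(\infty)<\infty$ and $C\log(3n/d)\le d\le n$. There is a problem in $\mathcal P_\zeta$ with bounded gradients on which, with probability at least $0.9$, every $0$-run satisfies*

$$\inf_{t\ge1}\Delta(\boldsymbol w^t)\ge c\,\Lambda(\infty)^{-3\kappa}.$$

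On such a class, a small fixed accuracy needs $e^{\Omega(d)}$ samples without decay and $\mathcal O(d\log^2d)$ samples with it.

## 5. Extension to Adam and Muon

### 5.1. Adam with Arbitrary Parameters

Theorems 2 and 4 cover Adam through Lemma 1, but the exponent in (3) depends on $\kappa$. For prescribed schedules, this dependence can be removed.

**Theorem 5** *Let $C\log^3(3n/d)\le d\le n$. Fix $\zeta$, any $\beta_1,\beta_2\in(0,1)$, any $T$, and any $\gamma_1,\dots,\gamma_T>0$. There is a problem in $\mathcal P_\zeta$ on which, with probability at least $0.9$, Adam with zero stabilizer, no decay and arbitrary batches satisfies*

$$\min_{t\le T}\Delta(\boldsymbol w^t)\ge c\,\varepsilon\, r_1(\varepsilon).$$

*The constants are absolute. If $\zeta\equiv1$, every loss is convex.*

Adam with $\beta_1=\beta_2$ attains this rate by Theorem 3. Hence Table 1 also compares optimally tuned Adam with AdamW.

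Small positive stabilizers do not remove the gap. The proofs of Theorems 2(a), 2(c) and 4 apply (R2) to a single gradient value $-g_0$, which is independent of the run. If the stabilizer is at most $g_0$, multiplying Adam's direction by a constant in $[1,2]$ restores (R2) at that value. For $\lambda=0$, those results then hold with $2\kappa$ in place of $\kappa$.

### 5.2. Muon

Muon [27], with exact orthogonalization, replaces the sign of the momentum by its polar factor. Apply our hard losses to the diagonal of a $d\times d$ matrix. Assumptions 1–3 then hold in the spectral and nuclear norms. All gradients are diagonal, so Muon coincides with SignSGD, and Theorems 2 and 4 apply.

The proof of Theorem 1(a) carries over to these norms with $d^2$ parameters in place of $d$. For polylogarithmic $d$, Muon therefore shows the same separation in $n$, up to logarithms.

## 6. Conclusion

For sign-based and adaptive methods, weight decay changes the statistical rate, and tuning the other hyperparameters does not recover it. The benefit is polynomial for convex losses and becomes exponential as the landscape flattens.

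These are worst-case results, and we report no experiments. The hard problems are constructed for the purpose, and their training losses need not have a finite minimizer. The lower bounds concern iterates. They do not cover averaged or rescaled outputs, coupled $\ell_2$ penalties, or stabilizers large enough to turn Adam into momentum SGD. Whether the same gap occurs for a standard architecture remains open.

## Appendix A. Proofs of the Upper Bounds and Proposition 1

### A.1. Proof of Lemma 1

For SignSGD and Lion, $\boldsymbol u^t=\mathrm{Sign}(\bar{\boldsymbol m}^t)$, where $\bar{\boldsymbol m}^t$ is a convex combination of $\boldsymbol g^1,\dots,\boldsymbol g^t$ with geometrically decaying weights. Properties (R1) and (R2) are immediate. Property (R3) follows from

$$\|\boldsymbol v\|_1-\langle\boldsymbol v,\mathrm{Sign}(\bar{\boldsymbol m}^t)\rangle\le2\|\boldsymbol v-\bar{\boldsymbol m}^t\|_1. \tag{4}$$

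For Adam, fix one coordinate. Then $u^t=\mu/b$, with $0/0=0$, where $\mu=\sum_kp_kg^k$, $b^2=\sum_kq_k(g^k)^2$ and

$$p_k=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t},\qquad q_k=\frac{(1-\beta_2)\beta_2^{t-k}}{1-\beta_2^t}.$$

Both families sum to one, which gives (R2). Cauchy–Schwarz gives

$$|u^t|\le a_t:=\Big(\sum_{k\le t}p_k^2/q_k\Big)^{1/2}. \tag{5}$$

Summing the series and using $(1-x)(1-y)\le(1-\sqrt{xy})^2$ gives (R1):

$$a_t^2=\kappa^2\,\frac{(1-\beta_2^t)\big(1-(\beta_1^2/\beta_2)^t\big)}{(1-\beta_1^t)^2}\le\kappa^2.$$

For $v\in\mathbb R$, we have $vu^t\ge\mu u^t-\kappa|v-\mu|$ and $\mu u^t\ge2|\mu|-b$. Also $b-|v|\le\sum_k\sqrt{q_k}|g^k-v|$ by Minkowski's inequality. Hence

$$|v|-vu^t\le(2+\kappa)|v-\mu|+b-|v|\le(3+\kappa)\sum_k\beta_2^{(t-k)/2}|g^k-v|.$$

Summing over coordinates gives (R3). ∎

### A.2. Uniform Deviation of Gradients

**Lemma 2** *Let $U(r):=\sup_{\|\boldsymbol w\|_\infty\le r}\|\nabla f_S(\boldsymbol w)-\nabla f(\boldsymbol w)\|_1$. Under Assumptions 1 and 2, $\mathbb EU(r)\le C(\varepsilon+r\varepsilon^2)\log(3n)$.*

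*Proof.* Let $Z(\boldsymbol w;\xi):=\nabla f(\boldsymbol w;\xi)-\nabla f(\boldsymbol w)$. Since $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt d\|\cdot\|_2$, the sample mean of $Z(\boldsymbol 0;\xi)$ has expected $\ell_1$ norm at most $\varepsilon$.

For $\boldsymbol\sigma\in\{\pm1\}^d$, the variable $\langle\boldsymbol\sigma,Z(\boldsymbol w;\xi)-Z(\boldsymbol 0;\xi)\rangle$ is centered, has variance at most $4$, is bounded by $2r$, and is $2$-Lipschitz in $\boldsymbol w$. Restricting $\boldsymbol w$ to a grid of mesh $r/n$ costs at most $2r/n$ and leaves $K\le(4n+2)^d$ pairs $(\boldsymbol\sigma,\boldsymbol w)$. By Bernstein's inequality and a union bound, the expected maximum of the $K$ sample means is at most $C(\sqrt{\log K/n}+r\log K/n)$. ∎

### A.3. Proofs of Theorems 1 and 3

Write $\Delta_t:=\Delta(\boldsymbol w^t)$ and $e_t:=\|\nabla f(\boldsymbol w^t)\|_1-\langle\nabla f(\boldsymbol w^t),\boldsymbol u^t\rangle$. For constant decay $\lambda\ge0$, induction gives $\lambda\|\boldsymbol w^t\|_\infty\le\kappa$. Thus $\|\boldsymbol w^{t+1}-\boldsymbol w^t\|_\infty\le2\kappa\gamma_t$. Smoothness gives $\Delta_1\le1/2$ and

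$$\Delta_{t+1}\le\Delta_t-\gamma_t\big(\lambda\langle\nabla f(\boldsymbol w^t),\boldsymbol w^t\rangle+\|\nabla f(\boldsymbol w^t)\|_1\big)+\gamma_te_t+2\kappa^2\gamma_t^2. \tag{6}$$

The schedules in both theorems are nonincreasing and satisfy $\gamma_k\le(t-k+1)\gamma_t$ for $k\le t$. Therefore

$$\|\boldsymbol w^t-\boldsymbol w^k\|_\infty\le2\kappa(t-k+1)^2\gamma_t. \tag{7}$$

In both theorems the iterates have norm at most $\kappa/\varepsilon$. Put $U:=U(\kappa/\varepsilon)$, so that $\mathbb EU\le C\varepsilon\log(3n)$. With full batches, (R3) and (7) give

$$e_t\le C(U+\gamma_t). \tag{8}$$

**Theorem 1.** Since $\lambda\|\boldsymbol w^*\|_\infty\le1$, the bracket in (6) is at least $\lambda\langle\nabla f(\boldsymbol w^t),\boldsymbol w^t-\boldsymbol w^*\rangle\ge\lambda\zeta_\lambda\Delta_t$. Put $\bar t:=t+2/\zeta_\lambda$, so that $\lambda\zeta_\lambda\gamma_t=2/\bar t$. Multiply (6) by $\bar t(\bar t-1)$ and telescope:

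$$\bar T(\bar T-1)\Delta_{T+1}\le\frac2{\zeta_\lambda^2}+\frac2{\lambda\zeta_\lambda}\sum_{t\le T}(\bar t-1)e_t+\frac{8\kappa^2T}{\lambda^2\zeta_\lambda^2}. \tag{9}$$

Together with (8), this proves (a).

For (b), the iterates lie in the unit cube. The vectors $Y^k:=\boldsymbol g^k-\nabla f_S(\boldsymbol w^k)$ are martingale differences given $S$, and

$$\mathbb E\|Y^k\|_2^2\le\mathbb E\,\frac1n\sum_i\big(\|Z(\boldsymbol 0;\xi_i)\|_1+2\big)^2\le9.$$

The weights $p_k$ of $\bar{\boldsymbol m}^t$ sum to one, and the largest tends to $1/n$. Hence $\limsup_t\mathbb E\|\sum_kp_kY^k\|_1\le3\varepsilon$. By (7), $\sum_kp_k\|\boldsymbol w^t-\boldsymbol w^k\|_\infty\to0$ uniformly. Now (4) gives $\limsup_t\mathbb Ee_t\le2\mathbb EU+6\varepsilon$, and (9) proves (b). ∎

**Theorem 3.** Here $\|\boldsymbol w^t-\boldsymbol w^*\|_\infty\le D_t:=1+\gamma(t-1)$. Assumption 3 gives $\|\nabla f(\boldsymbol w^t)\|_1\ge\zeta(D_t)\Delta_t/D_t$. Since $\zeta(s)/s$ is decreasing,

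$$1-\gamma\zeta(D_t)/D_t\le\Lambda(D_t)/\Lambda(D_{t+1}).$$

Unrolling (6) and using (8),

$$\Delta_{T+1}\le\frac1{2\Lambda(1+\gamma T)}+C\gamma T(U+\gamma).$$

Both choices of $\gamma$ satisfy $\gamma\le1/(\varepsilon n)\le\varepsilon$. Taking $\gamma T=r_1(\varepsilon)$ and using (2) proves the first claim. Summing (6) directly gives

$$\frac1T\sum_{t\le T}\|\nabla f(\boldsymbol w^t)\|_1\le\frac1{2\gamma T}+C(U+\gamma),$$

which proves the second. ∎

### A.4. Proof of Proposition 1

(a) Put $a:=\varepsilon/\sqrt6$. For $\boldsymbol\sigma\in\{\pm1\}^d$, let $\xi=\pm\boldsymbol e_i/2$ with probability $(1\pm a\sigma_i)/(2d)$, and set

$$f(\boldsymbol w;\xi):=\frac1{2d}\sum_i\big(|w_i|-\tfrac12\big)_+^2+\langle\xi,\boldsymbol w\rangle.$$

This convex problem lies in $\mathcal P_\zeta$, with minimizer $-(1+a)\boldsymbol\sigma/2$. Each coordinate with $\sigma_iw_i\ge0$ contributes at least $a/(4d)$ to both $\Delta$ and $\|\nabla f\|_1$.

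Flipping one $\sigma_i$ changes the law of $S$ by a Kullback–Leibler divergence of at most $3na^2/d=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\boldsymbol\sigma$, any estimator thus has $\sigma_i\hat w_i\ge0$ with probability at least $1/4$. Both errors are at least $a/16$ on average.

(b) A fresh example has $\mathbb E_\xi\|\nabla f(\boldsymbol w;\xi)\|_2^2\le2\Delta(\boldsymbol w)+1$. Since $\varepsilon\le\zeta/2$,

$$\mathbb E\|\boldsymbol w^{t+1}-\boldsymbol w^*\|_2^2\le\mathbb E\|\boldsymbol w^t-\boldsymbol w^*\|_2^2-\varepsilon\zeta\,\mathbb E\Delta(\boldsymbol w^t)+\varepsilon^2.$$

Sum over $t\le n$ and use $\|\boldsymbol w^*\|_2^2\le d=n\varepsilon^2$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. The Ladder

Fix a radius $R\ge2$ and an exponent $\nu\in\{0,2/3\}$. Define

$$\rho_1=1,\qquad\rho_{j+1}=\min\Big\{R,\ \Big(1+\frac{j^{-\nu}}{8\kappa}\Big)\rho_j\Big\},$$

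and let $m$ be the first index with $\rho_m=R$. For $j\le m$, put

$$\eta_j:=\frac{\rho_{j+1}}{\rho_j}-1,\qquad\kappa_j:=\kappa\Big(1+\frac{\rho_{j+1}}R\Big),\qquad\zeta_j:=\min\Big\{1,\ \zeta\Big(\frac{\rho_j}4\Big)+\frac1m\Big\}.$$

Then $\kappa_j\eta_j\le1/4$. Define heights $v_j$ and smoothing widths $\tau_j$ by

$$v_1=1,\qquad\tau_j=\frac{v_j}{4j^2},\qquad v_{j+1}=v_j(1-\kappa_j\eta_j)^{\zeta_j}-\tau_j. \tag{10}$$

**Lemma 3** *The $v_j$ are positive and decreasing, and $\sum_{j\le m}j^2/\rho_j^2\le C$. Moreover:*

- *if $\nu=2/3$, then $m\le C\log^3R$ and $v_m\ge c\Lambda(R)^{-\kappa}$;*
- *if $\nu=0$, then $m\le C\log R$ and $v_m\ge c\Lambda(R)^{-3\kappa}$.*

*Proof.* For $j<m$ we have $\log\rho_j\ge(j-1)^{1-\nu}/(16\kappa)$. With $\rho_m\ge\rho_{m-1}$, this bounds both $m$ and the sum. Next,

$$v_{j+1}/v_j\ge(1-\kappa_j\eta_j)^{\zeta_j}\Big(1-\frac1{3j^2}\Big),$$

and the product of the last factors is bounded below. Since $\rho_{j+1}\le2\rho_j$ and $\zeta$ is nonincreasing,

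$$\sum_{j<m}\zeta_j\log(1+\eta_j)\le1+\int_1^R\frac{\zeta(s/8)}s\,ds\le1+\log8+\log\Lambda(R).$$

For $\nu=0$, conclude using $-\log(1-\kappa_j\eta_j)\le\frac83\kappa\eta_j\le3\kappa\log(1+\eta_j)$. For $\nu=2/3$, use

$$-\log(1-\kappa_j\eta_j)\le\kappa\log(1+\eta_j)+C\eta_j^2+\kappa\eta_j\rho_{j+1}/R,$$

together with $\sum_j\eta_j^2\le C$ and $\sum_j\eta_j\rho_{j+1}\le2R$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[3/4,1]$ and vanishes outside $[1/2,2]$. Define

$$\varphi_j(y):=y\exp\Big(-(1-\zeta_j)\int_1^y\frac{\chi(s)}s\,ds\Big),\qquad\ell_j(x):=v_j\varphi_j(x/\rho_j),$$

where the integrand is zero off the support of $\chi$. Direct computation gives:

- $\varphi_j$ is linear on $(-\infty,1/2]$, and is the identity if $\zeta_j=1$;
- $\varphi_j(y)=y^{\zeta_j}$ on $[3/4,1]$;
- $0<\varphi_j'\le2$ and $|\varphi_j''|\le C$;
- $\varphi_j(y)\ge y/2$ and $y\varphi_j'(y)\ge\zeta_j\varphi_j(y)$ for $y\ge0$.

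For $\boldsymbol x\in\mathbb R^m$, the ladder is

$$P(\boldsymbol x):=\max_{\boldsymbol\pi\ge0,\ \sum_j\pi_j\le1}\ \sum_{j\le m}\Big(\pi_j\ell_j(x_j)-\frac{\tau_j}2\pi_j^2\Big).$$

By the KKT conditions, the unique maximizer is $\pi_j=(\ell_j(x_j)-\vartheta)_+/\tau_j$ for a threshold $\vartheta=\vartheta(\boldsymbol x)\ge0$. Also $\partial_jP=\pi_j\ell_j'(x_j)$. We call rung $j$ *inactive* if $\pi_j=0$. Since $\pi_j\le1$ and each $\boldsymbol e_j$ is feasible,

$$\min\{\vartheta(\boldsymbol x),P(\boldsymbol x)\}\ge\max_j\big(\ell_j(x_j)-\tau_j\big). \tag{11}$$

The function $P$ is $C$-smooth. To see this, let $\boldsymbol\pi,\boldsymbol\pi'$ be the maximizers at $\boldsymbol x,\boldsymbol x'$, and put $Q:=\sum_j4v_j^2/(\rho_j^2\tau_j)$. Lemma 3 gives $Q\le C$. By strong concavity,

$$\sum_j\tau_j(\pi_j-\pi_j')^2\le\sum_j\frac{(\ell_j(x_j)-\ell_j(x_j'))^2}{\tau_j}\le Q\|\boldsymbol x-\boldsymbol x'\|_\infty^2.$$

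Cauchy–Schwarz then gives $\|\nabla P(\boldsymbol x)-\nabla P(\boldsymbol x')\|_1\le(Q+\max_j\sup|\ell_j''|)\|\boldsymbol x-\boldsymbol x'\|_\infty$.

### B.2. The Learning Problem

Assume $m\le d/2$ and put $N:=d-m$. Write $\boldsymbol w=(\boldsymbol x-\boldsymbol 1,\boldsymbol z)$ with $\boldsymbol z\in\mathbb R^N$, so that training starts at $\boldsymbol x=\boldsymbol 1$, $\boldsymbol z=\boldsymbol 0$.

An example is a vector $\xi\in\mathbb R^N$. We use three laws, matching the cases of Theorem 2. Any unassigned probability goes to $\xi=\boldsymbol 0$.

| Case | Law, for each $i\le N$ | $M$ |
|---|---|---|
| (a) | $\xi=\sqrt{20n/N}\,\boldsymbol e_i$ with probability $1/(20n)$ | $\sqrt{N/(20n)}$ |
| (b) | $\xi=\pm\boldsymbol e_i$ with probability $(1\pm M)/(2N)$ | $\sqrt{N/(20n)}$ |
| (c) | $\xi=\boldsymbol e_i$ with probability $1/(20n)$ | $N/(20n)$ |

In each case $\mathbb E\xi=(M/N)\boldsymbol 1$, $M\le1/4$ and $\mathbb E\|\xi\|_1^2\le1$.

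A *$\delta$-drift* is a convex, 1-smooth function $\psi$ that is nonincreasing in each coordinate and has $\|\nabla\psi\|_1\le\delta\le1$. Let $\omega(0)=0$ and $\omega'(z)=\max\{-1,\min\{z,0\}\}$. The loss is

$$f(\boldsymbol w;\xi):=c_0\Big[P(\boldsymbol x)+\frac1N\sum_i\omega(z_i)+\langle\xi,\boldsymbol z\rangle+\psi(\boldsymbol w)\Big]. \tag{12}$$

For a small $c_0=c_0(\kappa)$, Assumptions 1 and 2 hold, and the gradients are bounded in cases (b) and (c). If $\zeta\equiv1$, all $\ell_j$ are linear and every loss is convex.

Up to an additive constant, the population risk is $c_0(G+\psi)$, where

$$G(\boldsymbol w):=P(\boldsymbol x)+\frac1N\sum_i\phi(z_i),\qquad\phi(z):=\omega(z)+Mz+\frac{M^2}2.$$

The convex function $\phi$ is nonnegative and vanishes only at $-M$.

**Lemma 4** *For all sufficiently small $\delta$ and every $\delta$-drift, problem (12) belongs to $\mathcal P_\zeta$ and*

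$$\Delta(\boldsymbol w)\ge c_0\big(G(\boldsymbol w)/2-\delta/4\big)\quad\text{for all }\boldsymbol w.$$

*Proof.* **Growth of $G$.** Let $\boldsymbol w^\circ:=(-\boldsymbol 1,-M\boldsymbol 1)$ and $D(\boldsymbol w):=\max_i(w_i-w_i^\circ)_+$. We have $G\ge0$, $\|\nabla G\|_1\le3$ and $G(\boldsymbol w\vee\boldsymbol w^\circ)\le G(\boldsymbol w)$.

On the orthant $\boldsymbol w\ge\boldsymbol w^\circ$, replacing each $\ell_j(x)$ by $v_jx/(2\rho_j)$ gives a convex minorant of $G$ that vanishes only at $\boldsymbol w^\circ$. Hence there is $b>0$, independent of $\psi$, such that

$$G(\boldsymbol w)\ge bD(\boldsymbol w)\quad\text{whenever }D(\boldsymbol w)\ge1/4. \tag{13}$$

**The minimizer.** Let $\Phi:=G+\psi$ and $\delta<b/2$. Monotonicity of $\psi$ gives

$$\psi(\boldsymbol w)-\psi(\boldsymbol w^\circ)\ge-\delta D(\boldsymbol w)\ge-\delta\big(1/4+G(\boldsymbol w)/b\big).$$

Thus $\Phi(\boldsymbol w)-\Phi(\boldsymbol w^\circ)\ge G(\boldsymbol w)/2-\delta/4$, which proves the bound on $\Delta$.

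This difference is positive when $D(\boldsymbol w)\ge1/4$. Also $\Phi(\boldsymbol w\vee\boldsymbol w^\circ)\le\Phi(\boldsymbol w)$. So $\Phi$ has a global minimizer $\boldsymbol w^*$ between $\boldsymbol w^\circ$ and $\boldsymbol w^\circ+\frac14\boldsymbol 1$, and in particular $\|\boldsymbol w^*\|_\infty\le1$. Since $G(\boldsymbol w^*)\le\delta/2$, compactness shows that $\iota:=\|\boldsymbol w^*-\boldsymbol w^\circ\|_\infty\to0$ as $\delta\to0$, uniformly in $\psi$.

**Assumption 3.** Let $J(\boldsymbol w):=\{j:\zeta_j<1,\ x_j>\rho_j/2\}$. The set where $J$ is empty is convex and contains $\boldsymbol w^*$. On it all $\ell_j$ are linear, so $\Phi$ is convex there and the required inequality holds with factor $1$.

Now suppose $J(\boldsymbol w)\ne\emptyset$, and let $r:=\|\boldsymbol w-\boldsymbol w^*\|_\infty$. For $j\in J$ we have $r\ge\rho_j/4$, so $1>\zeta_j\ge\zeta(r)+1/m$. For $j\notin J$ we have $x_j\ell_j'(x_j)=\ell_j(x_j)$. Only positive $x_j$ have $\pi_j>0$, and $\sum_j\pi_j\ell_j(x_j)\ge P(\boldsymbol x)$. With convexity of $\phi$, this gives

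$$\langle\nabla G(\boldsymbol w),\boldsymbol w-\boldsymbol w^\circ\rangle\ge\big(\zeta(r)+1/m\big)G(\boldsymbol w).$$

Here $D(\boldsymbol w)\ge1/2$, so $G(\boldsymbol w)\ge bD(\boldsymbol w)\ge b/2$ by (13). Since $\psi(\boldsymbol w^*)\le\psi(\boldsymbol w^\circ)$, the number $E:=\psi(\boldsymbol w)-\psi(\boldsymbol w^*)$ is at least $-\delta G(\boldsymbol w)/b$. Convexity of $\psi$ and the bound $\Phi(\boldsymbol w)-\Phi(\boldsymbol w^*)\le G(\boldsymbol w)+E$ now give

$$\begin{aligned}\langle\nabla\Phi(\boldsymbol w),\boldsymbol w-\boldsymbol w^*\rangle-\zeta(r)\big(\Phi(\boldsymbol w)-\Phi(\boldsymbol w^*)\big)&\ge\frac{G(\boldsymbol w)}m-3\iota+(1-\zeta(r))E\\&\ge G(\boldsymbol w)\Big(\frac1m-\frac{6\iota+\delta}b\Big).\end{aligned}$$

This is nonnegative for small $\delta$. ∎

### B.3. The Trajectory

Take the linear drift $\psi(\boldsymbol w)=-(\delta/d)\sum_iw_i$, and consider any $\lambda$-run with $\lambda\le1/(4R)$. Define

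$$y_1=0,\qquad y_{t+1}=(1-\lambda_t\gamma_t)y_t+\gamma_t,\qquad s_t:=1+y_t.$$

By (R2), a coordinate whose gradient has been the same negative number at all times before $t$ has $w_i^t=y_t$. An inactive rung has gradient $-c_0\delta/d$ on every example. Consequently,

$$\text{rung }j\text{ inactive at all times before }t\quad\Longrightarrow\quad x_j^t=s_t. \tag{14}$$

Let $t^*\le\infty$ be the first time with $s_t\ge R$. For $t<t^*$,

$$s_{t+1}-s_t\ge\gamma_t\Big(1-\frac{s_t}{4R}\Big)\ge0. \tag{15}$$

Also $y_{t+1}\ge\min\{y_t,4R\}$ for all $t$, because $\lambda_t\gamma_t\le1$. Hence $s_t\ge R$ for every $t\ge t^*$.

**Lemma 5** *For every $t<t^*$, we have $P(\boldsymbol x^t)\ge v_m$, and each rung $i$ with $\rho_i>s_t$ is inactive at time $t$.*

*Proof.* We use induction on $t$. Choose $j<m$ with $\rho_j\le s_t<\rho_{j+1}$. Let $k\le t$ be the first time with $s_k\ge\rho_j$. Rung $j$ was inactive before $k$, so $x_j^k=s_k$ by (14).

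The difference $s_l-x_j^l$ is multiplied at step $l$ by $1-\lambda_l\gamma_l\in[0,1]$ and then increased by $\gamma_l(1+u_j^l)$. By (R1) and (15),

$$s_t-x_j^t\le(1+\kappa)\sum_{l=k}^{t-1}\gamma_l\le\frac{1+\kappa}{1-\rho_{j+1}/(4R)}(s_t-s_k)\le(1+\kappa_j)(s_t-s_k).$$

Therefore

$$x_j^t\ge s_k-\kappa_j(s_t-s_k)\ge\rho_j(1-\kappa_j\eta_j).$$

By (10), $\ell_j(x_j^t)-\tau_j\ge v_{j+1}$. By (11), both $P(\boldsymbol x^t)$ and $\vartheta(\boldsymbol x^t)$ are at least $v_{j+1}\ge v_m$.

Each rung $i>j$ was inactive before $t$, so $x_i^t=s_t<\rho_i$. Thus $\ell_i(x_i^t)<v_i\le\vartheta(\boldsymbol x^t)$, and it is still inactive. ∎

### B.4. Proofs of Theorems 2 and 4 and Corollary 1

Call $i\le N$ *misleading* if the $i$-th coordinate of $\sum_{\xi\in S}\xi$ is at most zero.

In cases (a) and (c), this means that the coordinate vanishes on every training example, which has probability at least $0.95$.

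In case (b), the probability would be at least $1/2$ if $M$ were zero. The $n$ observations of this coordinate have Kullback–Leibler divergence at most $nM^2/N=1/20$ from that symmetric law. By Pinsker's inequality, the probability is at least $1/3$.

If each coordinate is misleading with probability at least $p$, then at least $N/6$ are misleading with probability at least $(6p-1)/5$. This exceeds $0.9$ in cases (a) and (c), and equals $1/5$ in case (b). Fix such a sample.

In the runs under consideration, a misleading coordinate has a constant negative gradient as long as $z_i\ge0$. By induction, $z_i^t=y_t\ge0$ for all $t$. For $t\ge t^*$ this gives

$$G(\boldsymbol w^t)\ge M(R-1)/6\ge MR/12.$$

For $t<t^*$, Lemma 5 gives $G(\boldsymbol w^t)\ge v_m$. Choose $\delta\le\min\{v_m,MR/12\}$ small enough for Lemma 4. Then

$$\inf_{t\ge1}\Delta(\boldsymbol w^t)\ge\frac{c_0}4\min\Big\{v_m,\ \frac{MR}{12}\Big\}. \tag{16}$$

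**Theorem 2.** Take $\nu=2/3$ and $R=\min\{2r_\kappa(a),1/(4\lambda)\}$. Then $2\le R\le2n/d$, so Lemma 3 and the assumption on $d$ give $m\le d/2$. Hence $M\ge ca$. Since $\Lambda(2r)\le2\Lambda(r)$, Lemma 3 and (2) give $v_m\ge ca\,r_\kappa(a)$. Substituting into (16) proves (3). ∎

**Theorem 4.** Take case (c), $\nu=0$ and $R=2n/d$. Then $m\le d/2$, $MR\ge1/20$ and $v_m\ge c\Lambda(\infty)^{-3\kappa}$. Apply (16). ∎

**Corollary 1.** The lower bounds follow from Theorem 2(a) for $\lambda\le1/8$, and from Proposition 1(a) otherwise. If $1/\lambda\le r_1(\varepsilon)$, then $\lambda\ge\varepsilon$, and Theorem 1(a) with large $T$ gives the upper bound. Otherwise Theorem 3 does. ∎

## Appendix C. Proof of Theorem 5

The idea is to choose a drift that makes inactive coordinates move at the largest speed Adam can produce.

Bound (5) holds for all $\beta_1,\beta_2\in(0,1)$. We have $p_k/q_k\propto(\beta_2/\beta_1)^k$, with a factor depending only on $t$. So if a coordinate receives gradients $-g_0(\beta_2/\beta_1)^k$ with $g_0>0$, Cauchy–Schwarz is an equality and $u^t=-a_t$ at every time.

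View Adam as having direction $\boldsymbol u^t/a_t$ and learning rate $\gamma_ta_t$. Then (R1) holds with $\kappa=1$, and $s_t=1+\sum_{k<t}\gamma_ka_k$. Use the problem from Theorem 2(a) with $\kappa=1$ and $\lambda=0$. We change only its drift, using the last rung as a clock.

**The drift.** Let $0=\bar w_1<\dots<\bar w_T$ be the positions of an Adam coordinate that receives gradient $-1/t$ at time $t$. Multiplying all these gradients by a positive constant leaves the positions unchanged.

Choose affine functions $h_t:\mathbb R\to\mathbb R$ of slope $-1/t$ such that $h_t$ and $h_{t+1}$ agree at $(\bar w_t+\bar w_{t+1})/2$. The slopes increase, so $h_t(\bar w_t)>h_k(\bar w_t)$ for all $k\ne t$. Put

$$\Psi(\boldsymbol w):=\max_{t\le T}\Big\{Kh_t(w_m)-(\beta_2/\beta_1)^t\sum_{i\ne m}w_i\Big\}.$$

For large $K$, piece $t$ is the unique maximizer on a neighborhood of the compact set

$$\mathcal Z_t:=\{\boldsymbol w:\ w_m=\bar w_t,\ \|\boldsymbol w\|_\infty\le s_T\}.$$

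Convolve $\Psi$ with a smooth probability density of sufficiently small support. The result is convex, decreases in each coordinate, and has bounded first and second derivatives. On $\mathcal Z_t$, its gradient is that of piece $t$. A small positive multiple of it is a $\delta$-drift $\psi$, so Lemma 4 applies.

**The trajectory.** Suppose rung $m$ was inactive before time $t\le T$. By induction, $\boldsymbol w^k\in\mathcal Z_k$ for all $k\le t$. At time $k$, the drift therefore gives every other coordinate the gradient $-g_0(\beta_2/\beta_1)^k$, for one constant $g_0>0$. So (14) holds for all $j<m$, and each misleading coordinate has $z_i^t=s_t-1$.

For rung $m$, the proof of Lemma 5 needs only $x_m^t\le s_t$, which follows from (R1). That induction therefore goes through. It keeps rung $m$ inactive and gives $P(\boldsymbol x^t)\ge v_m$ for all $t\le T$ with $t<t^*$.

If $t^*\le T$, each misleading coordinate satisfies $z_i^{t^*}\ge R-1$. All its gradients are negative, so Adam never decreases it afterwards. Thus (16) holds for $t\le T$, and the proof concludes as for Theorem 2(a). ∎
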